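# Sharp Limits of Discrete Universal Filtering Against Large Finite-State Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

An individual sequence of length $n$ is observed through a known discrete memoryless channel with output alphabet $\mathcal Z$, and must be estimated causally. The benchmark is the expected loss of the best $S$-state filter, chosen with knowledge of the clean sequence. We determine how closely an algorithm can approach this benchmark when $S$ grows. Assume that the channel has full row rank and no unused output, and that no single symbol-by-symbol rule is always optimal. As $S\to\infty$ with $S\ln S=o(n)$, the minimax regret is
$$(\sigma+o(1))\sqrt{2(|\mathcal Z|-1)S\ln S/n},$$
where $\sigma$ is a single-letter constant. The same formula holds for noncausal algorithms, and the regret vanishes if and only if $S=o(n/\ln n)$. Every output symbol counts in full, even one that carries no information. The lower bound rests on a machine that stores data in transitions the clean sequence cannot reliably select, and retrieves them by letting the noise make repeated attempts. We also determine, for $n\ge S\ln^3S$, the alphabet size at which uninformative outputs stop increasing the order of the regret.

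## 1 Introduction

Finite-state machines are a standard benchmark for sequential decisions on individual sequences [4, 6]. Ordentlich, Weissman, Weinberger, Somekh-Baruch and Merhav [8] studied this benchmark for filtering over a general discrete memoryless channel (DMC). In their semi-stochastic setting, the clean sequence is arbitrary and losses are averaged over the noise. The reference machine is tuned to the clean sequence but driven by the noisy one.

Two filters based on incremental parsing are shown in [8] to be universal. Combining Lemma 5.1 and Theorem 6.1 of that paper bounds the regret against $S\ge2$ states by $O((\ln S/\ln n)^{1/3})$, which vanishes when $S=n^{o(1)}$.

In this work we find the best possible bound. We assume a channel of full row rank with no unused output, and a loss for which no single symbol-by-symbol rule is always optimal. For $S\to\infty$ and $S\ln S=o(n)$, we prove that the minimax regret is
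$$(\sigma+o(1))\sqrt{\frac{2(|\mathcal Z|-1)S\ln S}{n}},\tag{1}$$
where $\sigma$ measures the value of a small amount of side information. Three consequences follow.

* Universality extends to $S=o(n/\ln n)$ states and no further.
* Of the two obstacles identified in [8], causality and the lack of clean data, the first costs nothing to leading order. An algorithm that sees the whole noisy sequence also has minimax regret (1).
* Statistically equivalent channels can have different regrets. Appending an independent fair coin to each output of a binary symmetric channel (BSC) multiplies (1) by $\sqrt3$.

To leading order, $(|\mathcal Z|-1)S\ln S$ is the logarithm of the number of $S$-state machines. Its appearance in a lower bound is unexpected, because the clean sequence does not control which transitions are taken. We construct machines in which the clean sequence selects a small group of transitions and the noise chooses among them. Each transition leads to a state that records which choice was made, so the machine can reject a wrong choice and try again.

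These attempts take time, and our second result shows that the cost is unavoidable. Append a uniform $q$-ary symbol to each output, and put $R=S\ln S/n$. For large $S$, $n\ge S\ln^3S$ and $2\le q\le S^{1-\beta}$ with fixed $\beta>0$, the minimax regret has order $\min\{\sqrt{qR},R^{1/4}\}$.

The closest earlier upper bound comes from the journal version [11] of [8], which competes with any finite set of filters. Together with a count of machines, that approach gives the order of (1) as an upper bound. The closest lower bound we know is that of Viswanathan and Ordentlich [10], of order $c^k/\sqrt n$ against sliding-window denoisers of order $k$. Without noise, the sharp constant for large unstructured sets of experts was found in [2]. Ishigami and Tani [5] showed that the VC dimension of $S$-state automata asymptotically meets the counting bound. In their setting the input determines the automaton's path. Randomness is known not to improve finite-state prediction when the number of states is unrestricted [3, 6], whereas our results concern a given number of states.

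Several tools are borrowed. Combining the minimax theorem with the chain rule for information follows [1, 9], and a related bound for filtering appears in [14]. We also use Wolfowitz's strong converse argument [13], a two-sample identity familiar from all-or-nothing phenomena [7], and the representation of a Markov chain by stacks [12].

Section 2 fixes notation, and Section 3 defines the regret and the constant $\sigma$. Section 4 proves the upper bound in (1). Section 5 builds the components of the reference machine, and Section 6 assembles them into the lower bound. Section 7 treats large output alphabets.

## 2 Notation and preliminaries

The clean, noisy and reconstruction alphabets $\mathcal X,\mathcal Z,\hat{\mathcal X}$ are finite. The channel matrix $\Pi$ has full row rank and no zero column, and $\Lambda$ is the loss function. Distributions are row vectors, so input distribution $p$ gives output distribution $p\Pi$. We write $[m]=\{1,\dots,m\}$ and measure information in nats. Unless stated otherwise, constants depend only on $\Pi$ and $\Lambda$.

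A *rule* is a map $v:\mathcal Z\to\hat{\mathcal X}$, and $\mathcal V$ is the set of rules. Define
$$\rho(v)[x]=\sum_z\Pi(x,z)\Lambda(x,v(z)),\qquad U(p)=\min_{v\in\mathcal V}p\cdot\rho(v).$$
Suppose that $A-X-Z$ is a Markov chain whose second link is $\Pi$. The least expected loss of a rule selected on the basis of $A$ is then $EU(P_{X|A})$.

We assume throughout that $U$ is not affine on the simplex. Otherwise one rule is optimal for every $p$, and there is nothing to learn.

Let $\mathcal V_p$ be the set of rules attaining $U(p)$, and put $U_p(d)=\min_{v\in\mathcal V_p}d\cdot\rho(v)$. Both $U$ and $U_p$ are Lipschitz, and $U_p$ is positively homogeneous. For all sufficiently small $d$,
$$U(p+d)=U(p)+U_p(d).\tag{2}$$

## 3 The minimax filtering problem

A *filter* selects a possibly random rule $v_t$ on the basis of $Z^{t-1}$, and outputs $v_t(Z_t)$. A *denoiser* may select $v_t$ on the basis of $Z^{n\setminus t}$, the noisy sequence without its $t$-th symbol. Every causal estimator is a filter in this sense, and every noncausal estimator is a denoiser. The expected normalized loss on $x^n$ is
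$$L_{\hat{\mathbf X}}(x^n)=\frac1n\sum_{t=1}^nE\rho(v_t)[x_t].$$

An *$S$-state filter* has a fixed initial state in $[S]$ and satisfies $v_t=f(s_t)$ and $s_{t+1}=g(s_t,Z_t)$. Let $\phi_S(x^n)$ be the least expected loss of such a filter. By linearity, randomizing $f$ does not help, so this is the benchmark of [8]. The minimax regret is
$$r_n(S)=\min_{\text{filters }\hat{\mathbf X}}\ \max_{x^n}\,[L_{\hat{\mathbf X}}(x^n)-\phi_S(x^n)].$$
Minimizing over denoisers instead defines $r_n^{\rm d}(S)\le r_n(S)$.

For a finite-valued $A$ with $A-X-Z$, let $G=U(P_X)-EU(P_{X|A})$ be the gain from knowing $A$. Define
$$\sigma=\lim_{\epsilon\downarrow0}\ \sup\left\{\frac{G}{\sqrt{2I(A;Z)}}:\ 0<I(A;Z)\le\epsilon\right\},\tag{3}$$
where the supremum is over joint laws of $(A,X)$.

Full row rank and Pinsker's inequality give
$$E\|P_{X|A}-P_X\|^2\le C\,I(A;Z).\tag{4}$$
Hence $G\le C_0\sqrt{I(A;Z)}$, and $\sigma<\infty$. Since $U$ is piecewise linear and not affine, it has a kink at some interior point $p$ in some direction $d$. Taking $P_{X|A}=p\pm\eta d$ with equal probabilities gives $G$ of order $\eta$ and $I(A;Z)$ of order $\eta^2$. Thus $\sigma>0$.

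The lower bound will need nearly optimal side information at every small scale.

**Lemma 3.1** *For every $\epsilon>0$ there are an input distribution $p$, a distribution $\alpha$ on a finite set $\mathcal A$, and vectors $d_a$ with mean $\bar d=\sum_a\alpha_ad_a$, such that:*

1. *each $p+\eta d_a$ is a distribution for all small $\eta\ge0$;*
2. *the vectors $e_a=(d_a-\bar d)\Pi$ vanish outside the support of $p\Pi$, and*
$$\sum_a\alpha_a\sum_{z:(p\Pi)(z)>0}\frac{e_a(z)^2}{(p\Pi)(z)}\le1;$$
3. $U_p(\bar d)-\sum_a\alpha_aU_p(d_a)\ge\sigma-\epsilon$.

*Proof:* Take joint laws, indexed by $j$, with $s_j=\sqrt{2I_j}\to0$ and $G_j/s_j\to\sigma$. Replacing $A$ by a rule optimal for $P_{X|A}$ preserves $G$ and does not increase $I$. We may therefore assume that $A$ takes values in $\mathcal V$.

Let $\alpha_j$, $p_j$ and $p_{j,a}$ be the laws of $A$, of $X$, and of $X$ given $A=a$. Put $w_{j,a}=(p_{j,a}-p_j)/s_j$. By (4), $\sum_a\alpha_{j,a}\|w_{j,a}\|^2$ is bounded. Along a subsequence, $p_j\to p$, $\alpha_j\to\alpha$, and $w_{j,a}\to w_a$ for each $a$ in the support $\mathcal A$ of $\alpha$. For the other $a$, we have $\alpha_{j,a}\|w_{j,a}\|\to0$. In particular, $\sum_{a\in\mathcal A}\alpha_aw_a=0$.

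Taylor's theorem gives
$$2D(Q'\|Q)\ge\sum_z\frac{(Q'(z)-Q(z))^2}{\max\{Q'(z),Q(z)\}}.$$
Apply this to $p_{j,a}\Pi$ and $p_j\Pi$, average over $a$, and divide by $s_j^2$. For $a\in\mathcal A$ the denominators tend to $(p\Pi)(z)$, so the vectors $e_a=w_a\Pi$ satisfy property 2.

Put $\Delta_j=(p_j-p)/s_j$. By (2) and the Lipschitz property,
$$G_j/s_j=\sum_{a\in\mathcal A}\alpha_a[U_p(\Delta_j)-U_p(\Delta_j+w_a)]+o(1).$$
Let $\omega$ be uniform on $\mathcal X$, and set $d_a=\Delta_j+w_a+\nu(\omega-p)$. Choose $\nu>0$ small and then $j$ large. Property 3 follows, and $d_a-\bar d=w_a$. If $p(x)=0$, then $(\Delta_j+w_{j,a})(x)\ge0$, so $d_a(x)>0$ for large $j$. The coordinates of $d_a$ sum to zero, which proves property 1. □

For binary inputs, write $U$ as a function of $\theta=\Pr(X=1)$. Let $\kappa(\theta)$ be the drop in its slope at $\theta$, and let $\mathcal I(\theta)$ be the Fisher information of $Z$ about $\theta$. Then
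$$\sigma=\max_{0<\theta<1}\frac{\kappa(\theta)}{2\sqrt{\mathcal I(\theta)}}.\tag{5}$$
Indeed, the perturbations $\theta\pm\eta$ attain each ratio in the limit. Conversely, the gain in property 3 is zero at an endpoint. Elsewhere it is at most $\frac\kappa2\sum_a\alpha_a|d_a(1)-\bar d(1)|$, which property 2 bounds by $\kappa/(2\sqrt{\mathcal I})$.

Finally, let $\Pi_q$ be the channel that appends to each output of $\Pi$ an independent symbol uniform on $[q]$. It has the same $U$, the same values of $I(A;Z)$, and hence the same $\sigma$. We denote its regrets by $r_n(S,q)$ and $r_n^{\rm d}(S,q)$.

## 4 Filtering with advice

By (3) and the bound $G\le C_0\sqrt I$, for every $\epsilon>0$ there is a $C_\epsilon$ with $G\le(\sigma+\epsilon)\sqrt{2I}+C_\epsilon I$. Let $\Psi(I)$ be the infimum of all these bounds and of $C_0\sqrt I$. Then $\Psi$ is concave and nondecreasing, and
$$G\le\Psi(I)\le C_0\sqrt I,\qquad \Psi(I)\le(\sigma+o(1))\sqrt{2I}\quad(I\to0).\tag{6}$$

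Now let $X^n$ be random. *Advice* is a finite-valued variable $A$ that is conditionally independent of $Z^n$ given $X^n$. The best filter that knows $A$ has expected loss
$$B(A)=\frac1n\sum_tEU(P_{X_t|A,Z^{t-1}}).$$
Write $B$ for the corresponding loss without advice.

**Lemma 4.1** $B-B(A)\le\Psi(H(A)/n)$.

*Proof:* Apply (6) conditionally on $Z^{t-1}$. Then use concavity and $\sum_tI(A;Z_t|Z^{t-1})\le H(A)$. □

Let $N_S$ be the number of distinct filters realized with $S$ states. To bound it, discard unreachable states and number the remaining $S'$ states in breadth-first order. Exactly $S'-1$ transitions discover a new state, and their targets need not be specified. Therefore
$$N_S\le S\,2^{S|\mathcal Z|}\,S^{(|\mathcal Z|-1)S+1}\,|\mathcal V|^S,\qquad \ln N_S\le(|\mathcal Z|-1)S\ln S+O(S).\tag{7}$$

**Theorem 4.2** *For every $n$ there is a filter such that, for all $x^n$ and all $S\le n$,*
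$$L_{\hat{\mathbf X}}(x^n)\le\phi_S(x^n)+\Psi\!\left(\frac{\ln N_S}{n}\right)+\frac{C_0(1+2\ln S)}{\sqrt n}.\tag{8}$$

*Proof:* Filters form a compact convex set on which the loss is linear. By the minimax theorem, it suffices to show that, for every prior on pairs $(x^n,S)$, the Bayes loss $B$ is at most the mean of the right side.

Since $\sum_S1/(eS^2)<1$, we have $H(S)\le E(1+2\ln S)$. The latter quantity is at least 1, so Lemma 4.1 gives
$$B-B(S)\le C_0E(1+2\ln S)/\sqrt n.$$
Let $A$ be a filter attaining $\phi_S(X^n)$. Applying the lemma conditionally on $S$ gives $B(S)-B(S,A)\le E\Psi(\ln N_S/n)$. Finally, $B(S,A)\le E\phi_S(X^n)$. □

This filter depends on the horizon, and we make no claim about its computational cost.

## 5 Steering a machine through the noise

The clean sequence in our lower bound will carry instructions for the reference machine. The universal algorithm can predict these instructions, so they must be sent in a way that gives it no advantage.

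Some rule $v_0$ is optimal on an open subset of the simplex. Choose distinct distributions $p_0,p_1$ of full support in that subset. To *send the bit $i$* at time $t$ means to draw $X_t$ from $p_i$, independently of everything else. At such a time no denoiser does better than $v_0$, even if it knows the bit.

By full rank, there is a set $\mathcal B\subset\mathcal Z$ with
$$\gamma=(p_1\Pi)(\mathcal B)-(p_0\Pi)(\mathcal B)>0.$$

**Lemma 5.1** *For every $\ell\ge1$ there is a binary code of length $2\ell$ with at least $e^{\ell/8}$ words, and a test for each word. Whichever codeword is sent, the test decides whether it is the tested word, with error probability at most $e^{-\gamma^2\ell/32}$. The test needs only the position in the word and a counter with $\ell+1$ values.*

*Proof:* The Gilbert–Varshamov argument gives at least $e^{\ell/8}$ words of length $\ell$ at pairwise distance at least $\ell/4$. Follow each word by its complement. Every resulting word has $\ell$ ones, and any other word has zeros in at least $\ell/4$ of those positions.

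Count the outputs in $\mathcal B$ at the positions where the tested word has a one. The mean count is $\ell(p_1\Pi)(\mathcal B)$ if that word was sent, and is smaller by at least $\gamma\ell/4$ otherwise. Put the threshold halfway and apply Hoeffding's inequality. □

A *layered automaton* starts at a root, advances one layer with each symbol, and leaves its last layer through an *exit*. Exits are not counted as states.

**Lemma 5.2** *For every $\xi>0$ there is a constant $C_\xi$ with the following property. For each $K\ge2$, there are $K$ binary words of a common length at most $C_\xi\ln K$, and a layered automaton with at most $C_\xi K$ states whose exit identifies the word sent with error probability at most $\xi$.*

*Proof:* Write the index of the word with $k=\lceil\log_2K\rceil$ bits. Split these bits into blocks, numbered from last to first. Block $i$ has $i$ bits, except that the block sent first may be shorter. Encode block $i$ by Lemma 5.1 with $\ell=ai$, where $a\ge8$ is an integer. The total length is $O(ak)$.

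The automaton stores the blocks already decoded and the outputs received in the current block. At the end of a block it applies all the tests. Its error probability is at most $\sum_i2^ie^{-\gamma^2ai/32}$, which is at most $\xi$ for large $a$.

While reading block $i$, it holds at most $k-i(i-1)/2$ decoded bits. Its number of states is therefore at most
$$2^k\sum_{i\ge1}2^{-i(i-1)/2}|\mathcal Z|^{2ai},$$
and the series converges. □

Lemma 5.2 spends a large constant number of states per exit, which is too many for (1). A decision tree cannot remove this loss. On a BSC with crossover probability $\delta<1/2$, assign to each leaf the largest probability with which an input can reach it. Splitting a leaf increases the sum of these probabilities by at most $1-2\delta$. A tree with $w$ internal nodes therefore has at most about $1+(1-2\delta)w$ reliably reachable leaves.

We leave the last part of the choice to the noise. A *$(w,m,\theta)$-selector* is a layered automaton with $w$ states and $m$ exits, each reached with probability at least $\theta$ when zeros are sent. We use two kinds.

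* The complete $|\mathcal Z|$-ary tree of depth $h$ has
$$m=|\mathcal Z|^h,\qquad w=\frac{m-1}{|\mathcal Z|-1},\qquad\theta=\big(\min_z(p_0\Pi)(z)\big)^h>0.\tag{9}$$
* For $\Pi_q$ and $2\le m\le q$, reducing the appended symbol modulo $m$ gives a $(1,m,1/(2m))$-selector.

## 6 The minimax regret

The reference machine in this section stores a table, with one selector for each row and one exit for each cell. The clean sequence names a row, the noise picks a cell, and the machine checks whether that cell was wanted. With long rows, almost all states belong to selectors and the cost of Lemma 5.2 becomes negligible. This leads to our main theorem.

**Theorem 6.1** *Let $\Pi$ have full row rank and no zero column, and let $U$ not be affine. If $S\to\infty$ and $S\ln S/n\to0$, then both $r_n(S)$ and $r_n^{\rm d}(S)$ equal*
$$(\sigma+o(1))\sqrt{\frac{2(|\mathcal Z|-1)S\ln S}{n}}.$$
*A filter that depends on $n$ but not on $S$ attains this value. Moreover, for any sequence $S_n$, either regret tends to zero if and only if $S_n=o(n/\ln n)$.*

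For example, take Hamming loss. A BSC with $0<\delta<1/2$ has $U(\theta)=\min\{\theta,\delta,1-\theta\}$, and (5) gives
$$r_n(S)\sim\frac{\sqrt{\delta(1-\delta)(\delta^2+(1-\delta)^2)}}{1-2\delta}\sqrt{\frac{S\ln S}{n}}.$$
For a binary erasure channel with erasure probability $0<\delta<1$, the coefficient is $\delta/\sqrt{1-\delta}$. For fixed $q$, replacing $\Pi$ by $\Pi_q$ multiplies the coefficient by $\sqrt{(q|\mathcal Z|-1)/(|\mathcal Z|-1)}$.

The lower bound follows from the next lemma, which is also used in Section 7.

**Lemma 6.2** *Let $0<\epsilon<\sigma$ and $0<\beta<1$. There are constants $C_1,S_0$, depending only on $\epsilon,\beta,\Pi,\Lambda$, such that the following holds for all $q\ge1$ and $S\ge S_0$. Suppose that $\Pi_q$ has a $(w,m,\theta)$-selector with*
$$w\le\ln S,\qquad2\le m\le S^{1-\beta},\qquad\theta\ge1/S,\qquad n\ge C_1mS\ln S/\theta.$$
*Then*
$$r_n^{\rm d}(S,q)\ge(\sigma-\epsilon)\sqrt{\frac{2m}{w+C_1}\cdot\frac{S\ln(S/m)}{n}}.\tag{10}$$

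*Proof of Theorem 6.1:* The upper bound follows from (6), (7) and (8).

For the lower bound, fix $\epsilon$ and $h$, and apply Lemma 6.2 with $q=1$, $\beta=1/2$ and the selector (9). Its hypotheses eventually hold, and $\ln(S/m)\sim\ln S$. Since $C_1$ does not depend on $h$, we have $m/(w+C_1)\to|\mathcal Z|-1$ as $h\to\infty$. Now let $\epsilon\to0$.

The condition $S_n=o(n/\ln n)$ is equivalent to $S_n\ln S_n=o(n)$, and under it (8) gives vanishing regret. Otherwise, $S_n\ln S_n\ge cn$ along a subsequence, where we may take $c>0$ as small as we wish. Let $S'\le S_n$ be the largest integer with $S'\ln S'\le cn$. Lemma 6.2 with $h=1$ bounds $r_n^{\rm d}(S')$ away from zero, and the regret is nondecreasing in $S$. □

*Proof of Lemma 6.2:* Take $p,\alpha,(d_a)$ from Lemma 3.1 with $\epsilon/2$ in place of $\epsilon$. Let $v_a\in\mathcal V_p$ attain $U_p(d_a)$. In this proof, $O(\cdot)$ constants may depend on these choices, but on nothing chosen later. We choose a small $\xi>0$, then a large $C_1$, and then a large $S_0$.

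*Parameters.* Put
$$K=\left\lfloor\frac{(1-\xi)S}{w+C_\xi}\right\rfloor,\qquad M=Km,\qquad T=\left\lfloor\frac{S}{m\ln^3S}\right\rfloor.$$
The table has $M$ cells $(k,j)\in[K]\times[m]$. Its entries $u_{k,j}$ are independent and uniform on $[T]$. We call $j$ the *tag* of the cell.

Time is divided into frames, each consisting of a header and a body. The header for cell $(k,j)$ sends three fields:

1. the word for $k$ from Lemma 5.2;
2. one zero for each layer of the selector;
3. the word for $j$ from Lemma 5.1, with $\ell=\lceil64\gamma^{-2}\ln S\rceil$.

Each tag test thus errs with probability at most $S^{-2}$.

The body has length $b=\lceil C'_\xi\ln S\rceil$. We take $C'_\xi\ge1$ large enough for two purposes. First, the header has length at most $\xi b$, so the frame length satisfies $F\le(1+\xi)b$. Second, there are words $c_1,\dots,c_T\in\mathcal A^b$ such that the joint empirical distribution of $(c_u,c_{u'})$ is within $\xi^2$ of $\alpha\times\alpha$ in $\ell_1$ whenever $u\ne u'$. Random words have this property with positive probability, by Hoeffding's inequality and a union bound. Each word then has empirical distribution within $\xi^2$ of $\alpha$.

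Set
$$J=\left\lfloor\frac{n}{MF}\right\rfloor,\qquad\eta=(1-\xi)\sqrt{\frac{2\ln T}{Jb}}.$$
Since $M\le mS$, a sufficiently large $C_1\ge C_\xi$ ensures that $J\ge2\xi^{-4}/\theta$. In particular, $\eta\le\xi^2$.

*The clean sequence.* Visit the cells in lexicographic order, giving $J$ consecutive frames to each. Consecutive cells have different tags. If a cell has entry $u$, draw the $i$-th symbol of each of its bodies from $p+\eta d_{c_u(i)}$. In the time left after the last cell, keep the frame structure, send zeros in the headers, and draw body symbols from $p$. All draws are independent given the table.

The $MJb$ body positions assigned to cells will be called *active*.

*The reference machine.* At the start of a frame, the machine is either empty or holds a pair $(j,u)\in[m]\times[T]$. It starts empty and processes each frame as follows.

* If empty, it decodes the first field and enters the copy of the selector belonging to the decoded row $k$. Exit $j$ of that copy leads to the state that holds $(j,u_{k,j})$ at the start of the third field. If it already holds a pair, it only counts time during the first two fields.
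* During the third field it runs the test for the tag it holds. On rejection it becomes empty.
* It uses $v_0$ throughout the header. At body position $i$, it uses $v_{c_u(i)}$ if it holds $(j,u)$, and a fixed rule in $\mathcal V_p$ if it is empty.

The decoder and selectors use at most $(C_\xi+w)K\le(1-\xi)S$ states. They are layered, so they need no separate clock. Every other state is specified by the pair held (if any), the position in the frame, and the test counter. There are at most $(mT+1)F(\ell+1)\le\xi S$ such states for large $S$. Thus the machine is an $S$-state filter.

*Retrieval.* Let $i_0=\lceil\theta^{-1}\ln(1/\xi)\rceil$, so that $i_0\le\xi J$. Consider the $i$-th frame of cell $(k,j)$, with $i>i_0$. We show that the machine holds $(j,u_{k,j})$ in the body of this frame with probability at least $1-3\xi$.

In every frame, the outputs in the three fields determine a decoded row, a selector exit, and the results of all tag tests, whether or not the machine uses them. These variables are independent across fields and frames. The tags held, and the frames in which a pair is loaded, depend only on the exits and the tests. Failure requires one of three events.

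(a) *The machine holds tag $j$ when the cell begins.* The test for $j$ must then have erred in the preceding frame. This has probability at most $S^{-2}$.

(b) *It does not hold tag $j$ in the body of frame $i$.* Suppose that the tests actually run in frames $i-i_0,\dots,i$ are correct. After the first of these frames, the machine is empty or holds tag $j$. It then holds tag $j$ in frame $i$ unless all $i_0$ subsequent exits differ from $j$. The probability of (b) is therefore at most $(i_0+1)S^{-2}+(1-\theta)^{i_0}$.

(c) *Its most recent load occurred during this cell, from a wrong row.* The frame of that load is independent of the decoded rows, so this has probability at most $\xi$.

Since $\theta\ge1/S$, the three probabilities sum to at most $3\xi$ for large $S$.

At an active position with input law $p+\eta d_a$, any rule $v\in\mathcal V_p$ has loss $U(p)+\eta\,d_a\cdot\rho(v)$. This equals $U(p)+\eta U_p(d_a)$ after successful retrieval, and differs from it by $O(\eta)$ otherwise. The machine's average loss over active positions is thus at most
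$$U(p)+\eta\Big(\sum_a\alpha_aU_p(d_a)+O(\xi)\Big).\tag{11}$$
At every other position, the clean symbol is independent of everything else and the machine uses an optimal rule. No denoiser does better there.

*The loss of a denoiser.* Fix a cell and let $u$ be its entry. Only the $Jb$ body outputs of this cell carry information about $u$. Appended symbols carry none and can be ignored. Put $\bar Q=(p+\eta\bar d)\Pi$ and $Q_a=\bar Q+\eta e_a$. By property 2 of Lemma 3.1, $\ln(Q_a/\bar Q)=O(\eta)$ on the support of $\bar Q$, and
$$D(Q_a\|\bar Q)=\frac{\eta^2}{2}\sum_{z:(p\Pi)(z)>0}\frac{e_a(z)^2}{(p\Pi)(z)}+O(\eta^3).$$

Given $u$, consider the log-likelihood ratio of these outputs relative to $\bar Q^{\otimes Jb}$. It is a sum of independent terms, with variance $O(\ln T)$ and mean at most
$$\tfrac12Jb\eta^2(1+O(\xi^2))\le(1-\xi)\ln T.$$
Split according to whether it exceeds $(1-\xi/2)\ln T$. Chebyshev's inequality and a change of measure show that any guess of $u$ is correct with probability at most
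$$O\!\left(\frac1{\xi^2\ln T}\right)+T^{-\xi/2}\le\xi^2\tag{12}$$
for large $S$.

Let $y_i(u)=d_{c_u(i)}-\bar d$. Draw $u'$ from the posterior law of $u$ given $Z^n$, conditionally independently of $u$. Then
$$\frac1b\sum_{i=1}^bE\big\|E[y_i(u)|Z^n]\big\|_2^2=E\left[\frac1b\sum_{i=1}^b\langle y_i(u),y_i(u')\rangle\right]=O(\xi^2).\tag{13}$$
For the last step, the bracket is $O(\xi^2)$ when $u\ne u'$, by the choice of the words. It is always $O(1)$, and $\Pr(u=u')\le\xi^2$ by (12).

If $t$ is the $i$-th body position of a frame of this cell, then
$$P_{X_t|Z^{n\setminus t}}=p+\eta\bar d+\eta E[y_i(u)|Z^{n\setminus t}].$$
By Jensen's inequality, conditioning on $Z^{n\setminus t}$ instead of $Z^n$ does not increase the expected norm of the conditional mean. By (2), (13) and Cauchy–Schwarz, every denoiser therefore has average loss over active positions at least
$$U(p)+\eta\big(U_p(\bar d)-O(\xi)\big).\tag{14}$$

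*Conclusion.* Given the table and $X^n$, the reference machine is a fixed $S$-state filter. Its expected loss is therefore at least $E\phi_S(X^n)$. Subtracting (11) from (14) gives
$$r_n^{\rm d}(S,q)\ge\frac{MJb}{n}\,\eta\,\big(\sigma-\epsilon/2-O(\xi)\big).$$
We have $MJb/n\ge1-2\xi$. For large $S$, we also have $M\ge(1-2\xi)mS/(w+C_1)$ and $\ln T\ge(1-\xi)\ln(S/m)$. Substituting the value of $\eta$ proves (10) when $\xi$ is small enough. □

Theorem 6.1 does not determine the constant for fixed $S$, or the limiting regret when $S\ln S/n$ tends to a positive constant.

## 7 Large output alphabets

For $\Pi_q$, the construction stores on the order of $qS$ entries, and each retrieval takes on the order of $q\ln S$ steps. Reading the whole table therefore requires $n$ of order at least $q^2S\ln S$. The following theorem shows that, in its range, no other use of the appended symbols does better by more than a constant factor.

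**Theorem 7.1** *Let $\Pi,\Lambda$ be as in Theorem 6.1, and fix $0<\beta<1$. There are positive constants $c,C,S_0$, depending only on $\beta,\Pi,\Lambda$, such that, for $S\ge S_0$, $n\ge S\ln^3S$ and $2\le q\le S^{1-\beta}$,*
$$c\min\{\sqrt{qR},R^{1/4}\}\le r_n^{\rm d}(S,q)\le r_n(S,q)\le C\min\{\sqrt{qR},R^{1/4}\},$$
*where $R=S\ln S/n$.*

The new ingredient is a bound that does not depend on $q$.

**Lemma 7.2** *For large $S$, all $n\ge S\ln^3S$ and all $q\ge1$, we have $r_n(S,q)=O(R^{1/4})$.*

*Proof:* We replace the machine by a short list of sampled transitions. A state to which the machine returns slowly needs few samples. A state to which it returns quickly needs many, but each is cheap to describe.

Fix $x^n$ and an optimal machine for $\Pi_q$. Averaging over the appended symbol gives a transition kernel $g(\cdot|s,z)$, where $z\in\mathcal Z$. By linearity, there is an $f:[S]\to\mathcal V$ such that the chain $s_{t+1}\sim g(\cdot|s_t,Z_t)$ satisfies
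$$\frac1n\sum_tE\rho(f(s_t))[x_t]\le\phi_S(x^n).\tag{15}$$
The left side depends only on the marginal laws of the states.

Put $\tau=\lceil\ln S\rceil$ and $\lambda=\lceil8\sqrt{n\ln S/S}\rceil$. The hypotheses give $n/\ln^2n\ge(S\ln S)/4$, and hence $\lambda\ge2(\tau+1)\ln n$. Divide time into blocks of length $\lambda$, the last possibly shorter.

*The advice.* Draw maps $\Gamma_1,\dots,\Gamma_\tau$ with independent entries $\Gamma_i(s,z)\sim g(\cdot|s,z)$. Let $\operatorname{dist}(s',s)$ be the least $i\in\{0,\dots,\tau-1\}$ for which some word of length $i$ takes $s'$ to $s$ under $\Gamma_1,\dots,\Gamma_i$. Set it to $\tau$ if there is no such $i$. Define
$$\mu(s,z)=1+E\operatorname{dist}(s',s),\qquad N(s,z)=\lceil4\lambda/\mu(s,z)\rceil,$$
where the expectation is over $\Gamma$ and an independent $s'\sim g(\cdot|s,z)$.

The advice $A$ consists of:

* $f$, the maps $\Gamma_i$, and the integers $N(s,z)$;
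* for each block, a state drawn from the marginal law of the chain at the start of that block;
* for each $(s,z)$, a stack of $N(s,z)$ samples from $g(\cdot|s,z)$.

Given $x^n$, all samples are independent of one another and of the channel noise.

The advised filter starts each block in the supplied state and uses $f$ for its rules. At the $j$-th occurrence of $(s,z)$ within the block, it moves to the $j$-th sample in that stack. If the stack is exhausted, it continues arbitrarily. With infinite stacks, it would reproduce the law of the chain within each block, and hence the loss (15).

*The stacks are rarely exhausted.* Use infinite stacks, condition on the outputs in a block, and extend these outputs arbitrarily. Fix $(s,z)$, and abbreviate $\mu(s,z)$ and $N(s,z)$ to $\mu$ and $N$. Let $t_1<t_2<\cdots$ be the occurrence times of $(s,z)$. Put $Y_j=\min\{t_{j+1}-t_j,\tau+1\}$, with $Y_j=\tau+1$ if $t_j=\infty$.

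Given the history through a finite $t_j$, the next $\tau$ states have the law of a fresh sample $s'\sim g(\cdot|s,z)$ followed by its path under a fresh copy of $\Gamma$. In this coupling, $Y_j\ge1+\operatorname{dist}(s',s)$. Thus $Y_j$ always has conditional mean at least $\mu$.

Exhaustion implies $Y_1+\dots+Y_N<\lambda$. Since $e^{-y}\le1-y/2$ on $[0,1]$, Markov's inequality bounds its probability by
$$\exp\!\left(\frac{\lambda-N\mu/2}{\tau+1}\right)\le e^{-\lambda/(\tau+1)}\le n^{-2}.$$
After a union bound over $(s,z)$ in each block, the advised filter has loss at most $\phi_S(x^n)+O(1/n)$.

*The advice is short.* Apart from the stacks, it can be described in
$$O\big(S+\tau S\ln S+S\ln\lambda+\lceil n/\lambda\rceil\ln S\big)=O(S\lambda)$$
nats. To describe the stacks, put
$$W(s)=\sum_{s'}(2|\mathcal Z|)^{-\operatorname{dist}(s',s)}.$$
For fixed $s'$ and $i<\tau$, at most $|\mathcal Z|^i$ states are at distance $i$ from $s'$. Consequently,
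$$\sum_sW(s)\le S\Big(\sum_{i<\tau}2^{-i}+S(2|\mathcal Z|)^{-\tau}\Big)\le3S.$$

Given $\Gamma$, encode a sample $s'$ in a stack of $s$ with probability $(2|\mathcal Z|)^{-\operatorname{dist}(s',s)}/W(s)$. The expected total length is at most
$$\sum_{s,z}N(s,z)\big[E\ln W(s)+\mu(s,z)\ln(2|\mathcal Z|)\big]=O(S\lambda),$$
because $N\le4\lambda$, $\ln W\le W$, and $N\mu\le4\lambda+\tau+1$.

This code does not depend on $x^n$. Hence $H(A)=O(\sqrt{nS\ln S})$ under every prior on the clean sequence. Lemma 4.1 gives $B\le E\phi_S(X^n)+O(R^{1/4})$, and the minimax theorem completes the proof. □

*Proof of Theorem 7.1:* For $\Pi_q$, the count in (7) gives $\ln N_S=O(qS\ln S)$, while (6) holds with the same $C_0$. Theorem 4.2 therefore gives $r_n(S,q)=O(\sqrt{qR})$. Lemma 7.2 supplies the other upper bound.

For the lower bound, apply Lemma 6.2 with $\epsilon=\sigma/2$ and a $(1,m,1/(2m))$-selector, where
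$$m=\min\big\{q,\lfloor(2C_1R)^{-1/2}\rfloor\big\}.$$
Since $R\le\ln^{-2}S$, we have $m\ge2$ for large $S$, and all the hypotheses hold. As $\ln(S/m)\ge\beta\ln S$, the resulting bound is of order $\sqrt{mR}$, which is the order claimed. □

## References

[1] S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *Proceedings, Conference on Learning Theory*, 2015.

[2] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth. How to use expert advice. *J. ACM*, 44(3):427–485, 1997.

[3] S. Cifuentes, S. Figueira, A. Bendersky, and M. Moron. Probabilistic, quantum, and counter automata cannot beat deterministic automata at predicting sequences. arXiv:2612.03834, 2026.

[4] M. Feder, N. Merhav, and M. Gutman. Universal prediction of individual sequences. *IEEE Trans. Inform. Theory*, 38:1258–1270, 1992.

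[5] Y. Ishigami and S. Tani. VC-dimensions of finite automata and commutative finite automata with $k$ letters and $n$ states. *Discrete Appl. Math.*, 74, 1997.

[6] N. Merhav and M. Feder. Universal schemes for sequential decision from individual data sequences. *IEEE Trans. Inform. Theory*, 39:1280–1292, 1993.

[7] J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. *Advances in Neural Information Processing Systems*, 2020.

[8] E. Ordentlich, T. Weissman, M. J. Weinberger, A. Somekh-Baruch, and N. Merhav. Discrete universal filtering through incremental parsing. *Proceedings, Data Compression Conference*, 2004.

[9] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.*, 17, 2016.

[10] K. Viswanathan and E. Ordentlich. Lower limits of discrete universal denoising. *IEEE Trans. Inform. Theory*, 55(3), 2009.

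[11] T. Weissman, E. Ordentlich, M. J. Weinberger, A. Somekh-Baruch, and N. Merhav. Universal filtering via prediction. *IEEE Trans. Inform. Theory*, 53(4), 2007.

[12] D. B. Wilson. Generating random spanning trees more quickly than the cover time. *Proceedings, ACM Symposium on Theory of Computing*, 1996.

[13] J. Wolfowitz. The coding of messages subject to chance errors. *Illinois J. Math.*, 1:591–606, 1957.

[14] P. Yan, J. Jeong, N. Sagan, and T. Weissman. Universal discrete filtering with lookahead or delay. arXiv:2501.10609, 2025.
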